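# The PID accelerated optimizer can fail to minimize a smooth convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback control is a growing source of optimization algorithms. The proportional-integral-derivative accelerated optimizer (PIDAO) feeds back the integral of the gradient. For gains in a known stability region, its flow drives the gradient to zero on every convex loss that is bounded below and has a Lipschitz gradient. Here we ask whether it also minimizes the loss, and show that it need not. For any such gains, we construct a smooth convex function on $\mathbb R^7$, with Lipschitz gradient and attained minimum, on which a trajectory started from rest converges in value to a level strictly above the minimum. The semi-implicit PIDAO algorithm fails in the same way at every fixed step size. For the flow, we identify a sharp threshold. Minimization is guaranteed if the sublevel sets widen at most like the square root of the distance from the origin, and it can fail for every larger exponent. It is also guaranteed in dimensions one and two. Finally, the integrated gradient tends to zero from every initial point exactly when the recession cone of the loss is a linear subspace, and the loss then decays as $O(1/t)$.

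---

Continuous-time models explain much of the behavior of momentum methods. On a smooth convex function with minimizers, the loss converges to its minimum under the heavy-ball flow [1, 2], under its variant with Hessian-driven damping [3], and under Nesterov's flow with any positive damping constant [4, 5]. The known pathologies of these flows concern the path. It can fail to converge when the friction vanishes too quickly [6], and recent work exhibits Nesterov trajectories that have infinite length [7] or do not converge [8]. Bolte and Pauwels [9] constructed non-convergent paths for several other convex methods.

Chen et al. [10] obtained a new optimizer by applying a PID controller to the heavy ball:

$$\ddot X+a\dot X+k_p\nabla f(X)+k_i\int_0^t\nabla f(X(s))\,ds+k_d\frac{d}{dt}\nabla f(X)=0. \tag{1}$$

They proved exponential convergence for strongly convex objectives under a condition on the gains. They also highlighted the limit $\int_0^t\nabla f\to0$, which underlies what they call the *offset effect*. For merely convex objectives they analyzed a modified optimizer, the Enhanced PIDAO, and noted that their framework does not give $\nabla f\to0$ and $\int_0^t\nabla f\to0$ together for Eq. (1). Chen, Liu and Xu [11] later proved $\nabla f(X(t))\to0$ for convex objectives that are bounded below and have a Lipschitz gradient. To our knowledge, this is the strongest earlier result for Eq. (1) on that class.

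A vanishing gradient certifies convex minimization along a bounded trajectory. However, an integrator that never empties pushes the trajectory to infinity, where the certificate is no longer valid. This suggests a question that seems not to have been asked: **when the gradient vanishes along PIDAO, has the convex loss been minimized?**

In this paper, we show that the answer can be negative, and we determine how fast a valley must widen for this to happen. We also settle when the offset effect holds on convex objectives.

## Results

### Problem setup: PIDAO has a momentum without drag

Let $\mathcal F_L(\mathbb R^n)$ be the set of convex $C^2$ functions that are bounded below and have an $L$-Lipschitz gradient, and write $f^\star=\inf f$. Throughout, the gains lie in the stability region of refs. [10, 11]:

$$a,k_p,k_i,k_d>0,\qquad \gamma:=k_p-ak_d-k_i/a>0. \tag{2}$$

Put $\kappa=k_i/a$, $g=\nabla f(X)$, $P=-\kappa\int_0^tg$ and $W=\dot X-P+k_dg$. Then Eq. (1) becomes

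$$\dot X=P+W-k_dg,\qquad \dot P=-\kappa g,\qquad \dot W=-aW-\gamma g,\qquad P(0)=0. \tag{3}$$

The integral state $P$ is therefore a momentum on which no drag acts. In the same variables, the algorithm PIDAO (SI) of ref. [10] with step size $h$ reads

$$\begin{aligned}P_{k+1}&=P_k-h\kappa g_k,\qquad (1+ah)W_{k+1}=W_k-h\gamma g_k,\\ X_{k+1}&=X_k+h(P_{k+1}+W_{k+1}-k_dg_k).\end{aligned} \tag{4}$$

Starting *from rest* means $P=0$ and $W=k_dg$ initially, which is the initialization of ref. [10]. The flow has the energy [11]

$$E=f(X)-f^\star+\frac{|P|^2}{2\kappa}+\frac{|W|^2}{2\gamma},\qquad \dot E=-k_d|g|^2-\frac a\gamma|W|^2. \tag{5}$$

The *recession cone* of $f$ is the set of directions in which $f$ never increases:

$$K=\{e:\langle\nabla f(y),e\rangle\le0\text{ for all }y\}.$$

We write $y=y_\parallel+y_\perp$, with $y_\parallel\in\operatorname{span}K$ and $y_\perp\perp K$. We say that $f$ has *width exponent* $\alpha$ if, on each sublevel set, $|y_\perp|\le C(1+|y|)^\alpha$ for some constant $C$.

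### The recession cone decides the offset effect

Theorem 1 in Methods shows that every trajectory of the flow has a mean velocity $v=\lim X(t)/t$ in $K$. If $K$ is a linear subspace, the integrated gradient is $O(t^{-1/2})$ and the excess loss is $O(1/t)$. The exponent in the loss bound cannot be improved.

If $K$ is not a subspace, then $v\neq0$ for a nonempty open set of initial points, and the integrator never empties. Logistic regression on separable data is an example.

### PIDAO minimizes convex losses whose valleys widen slowly

Escape to infinity does not by itself prevent minimization. Theorem 2 gives $f(X(t))\to f^\star$ whenever $f$ has width exponent $1/2$, and for every $f\in\mathcal F_L$ when $n\le2$. It covers least squares, logistic regression and softmax regression in every dimension.

The exponent has a physical meaning. Circling at unit speed in a valley of radius $D$ takes a force of order $1/D$, so Eq. (5) dissipates energy at a rate of order $D^{-2}$. If $D\lesssim\sqrt t$, this rate is not integrable and the circling must die out.

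### PIDAO can orbit above the minimum forever

Theorem 3 shows that minimization fails for every width exponent above $1/2$.

A valley that simply expands would not achieve this, because receding walls also take energy from an orbit. Our valley has an axial coordinate, which serves as a clock, and three transverse planes. The trajectory circles in one plane, whose walls stay almost still, while the idle planes widen. A weak resonant coupling then passes the motion to a much larger and slower circle in the next plane. This cycle repeats forever, and the total energy lost is too small to stop it. The proof realizes the whole process with one jointly convex function.

## Discussion

Table 1 summarizes the results. The gradient tends to zero in every row, so a small gradient does not reveal which row applies.

**Table 1 | The PIDAO flow on $\mathcal F_L$ under condition (2)**

| Objective | $\int_0^t\nabla f\to0$ from every start | $f(X(t))\to f^\star$ |
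|---|---|---|
| $K$ is a subspace | Yes | Yes, at rate $O(1/t)$ |
| $K$ is not a subspace; width exponent $1/2$, or $n\le2$ | No | Yes |
| $K$ is not a subspace; width exponent $\alpha>1/2$ and $n\ge7$ | No | Can fail |

No tuning within region (2) gives PIDAO the convex guarantee that the heavy ball has. In particular, convergence of the Enhanced PIDAO cannot be transferred to Eq. (1) by approximation on finite time intervals.

The positive results use the classical virial identity. The counterexample prescribes the trajectory first, through a flat output in the sense of Fliess et al. [12]. Passing energy along a chain of resonant modes is a familiar idea from Hamiltonian dynamics, for example in the work of Colliander et al. [13]. Here the chain must be infinite, must fit in a fixed dimension, and must respect convexity and friction.

Several questions remain open. We do not know whether failure occurs in dimensions three to six. The counterexample uses a purpose-built function and one initial point, and we make no claim that failure is typical. Our positive results concern the flow only.

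## Methods

### Offset effect and convergence rate

**Theorem 1.** Assume (2). Let $f\in\mathcal F_L(\mathbb R^n)$, and let $X$ solve Eq. (1) with any initial position and velocity. Then $X(t)/t$ converges to some $v\in K$, and the following assertions hold.

1. If $K$ is a linear subspace, then $f$ has a minimizer $y^\star$ and
$$f(X(t))-f^\star+\frac\kappa2\Big|\int_0^t\nabla f(X(s))\,ds\Big|^2\le \frac{C(R^2+E(0))}{t}.$$
Here $C$ depends only on the gains, and $R=\sup\{|(y-y^\star)_\perp|:f(y)\le f^\star+E(0)\}$ is finite.
2. If $K$ is not a linear subspace, the open set $\{y:(\nabla f(y))_\parallel\ne0\}$ is nonempty. If $X(0)$ belongs to it, then $v\ne0$ and $\int_0^t\nabla f\not\to0$.

Moreover, for each even $m\ge4$ there is a convex function on $\mathbb R$, with Lipschitz gradient and $K=\{0\}$, and a trajectory from rest such that $\limsup_{t\to\infty} t^{m/(m-2)}(f(X(t))-f^\star)>0$.

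The proof is given in Supplementary Information (SI) Section A.

### Convergence of the loss in slowly widening valleys

**Theorem 2.** In the setting of Theorem 1, suppose that either

1. $f$ has width exponent $1/2$, or
2. $\operatorname{span}K$ has codimension at most one.

Then $f(X(t))\to f^\star$, $\dot X(t)\to v$ and $\int_0^t\nabla f\to-v/\kappa$. One of the two conditions always holds when $n\le2$.

The proof, and the verification for regression losses, are given in SI Section B.

### Failure of convex minimization

**Theorem 3.** Assume (2), and fix $L>0$, $\alpha>1/2$ and $n\ge7$. Consider either the flow (1) or the algorithm (4) with any fixed $h>0$. There is a $C^\infty$ function $f\in\mathcal F_L(\mathbb R^n)$ with width exponent $\alpha$ that attains its minimum $0$, such that the trajectory from rest at the origin satisfies

$$\nabla f(X(t))\to0,\qquad \inf_t f(X(t))>0,$$

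and $f(X(t))$ converges. For the algorithm, $X(kh)$ denotes the $k$-th iterate.

The proof is given in SI Section C.

## Supplementary Information

### A. Proof of Theorem 1

We use the fact that $K$ is the recession cone of every nonempty sublevel set [14, §8]. In particular, if $f(y_j)$ is bounded and $y_j/t_j\to e$ with $t_j\to\infty$, then $e\in K$.

System (3) is globally Lipschitz, so its solutions exist for all time. By (5), $f(X)$, $P$ and $W$ are bounded, and $g,W\in L^2(0,\infty)$. Since $|g|^2\le2L(f(X)-f^\star)$, both $g$ and $\dot X$ are bounded. Also $W\to0$, because $|W|^2$ and its derivative are integrable.

**Mean velocity.** For $e\in K$, the function $\langle g,e\rangle$ is nonpositive and has a bounded integral. Choosing a basis of $\operatorname{span}K$ inside $K$ gives

$$g_\parallel\in L^1(0,\infty). \tag{6}$$

Thus $P_\parallel$ has a limit $v$. The functions $g$ and $W$ have vanishing time averages, so $X_\parallel(t)/t\to v$. The bounded family $X(t)/t$, $t\ge1$, has all its limit points at infinity in $K$. Hence $X_\perp=o(t)$ and $X(t)/t\to v\in K$.

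**Assertion 1.** If $K$ is a subspace, then $f$ is constant along $K$ and has bounded sublevel sets on $K^\perp$. So $y^\star$ exists, $R<\infty$, and $g,P\in K^\perp$.

Let $J=\langle X-y^\star,P\rangle$. Then $|J|\le R\sqrt{2\kappa E}$ and

$$\dot J\ge\tfrac12|P|^2-\tfrac12|W-k_dg|^2-\kappa R|g|.$$

Convexity gives $f(X)-f^\star\le R|g|$. Therefore

$$E\le \dot J/\kappa+2R|g|+C(|g|^2+|W|^2).$$

Integrate over $[T,2T]$ with $T\ge1$, and use (5) and the Cauchy–Schwarz inequality. For $u(T)=TE(T)$ this gives

$$u(2T)\le CR\sqrt{u(T)}+CE(0).$$

Since $u\le2E(0)$ on $[0,2]$, induction over dyadic intervals gives $u\le C'(R^2+E(0))$.

**Assertion 2.** If $(\nabla f)_\parallel$ vanished everywhere, then $-K\subset K$ and $K$ would be a subspace. If $g_\parallel(0)\ne0$, some $e\in K$ satisfies $\langle g(0),e\rangle<0$. Then $\langle P,e\rangle$ is nondecreasing and positive for $t>0$, so its limit $\langle v,e\rangle$ is positive.

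**Sharpness.** Take a smooth convex $f$ with Lipschitz gradient that equals $y^m$ on $[-1,1]$. Start from rest at a small nonzero point, and put $\mu=2-2/m>1$. Then

$$g^2\le m^2E^\mu,\qquad \frac d{dt}W^2\le-aW^2+\frac{\gamma^2}{a}g^2.$$

Fix $C_1>m^2\max\{k_d^2,2\gamma^2/a^2\}$. Initially $W^2<C_1E^\mu$. At a first time of equality, the derivative of the left side would be at most $-aC_1E^\mu/2$, and that of the right side would be at least $-CE^{2\mu-1}$. This is impossible when $E(0)$ is small.

Thus $\dot E\ge-CE^\mu$, and so $E\ge c(1+t)^{-m/(m-2)}$. If $f(X)=o(t^{-m/(m-2)})$, then $g^2$ and $W^2$ would be $o(t^{-1-m/(m-2)})$. Since $E\to0$, integrating (5) from $t$ to infinity would contradict the lower bound. ∎

### B. Proof of Theorem 2

Since $E$ and $P_\parallel$ converge and $W\to0$, the limit

$$\ell=\lim_{t\to\infty}\Big(f(X)-f^\star+\frac{|P_\perp|^2}{2\kappa}\Big)$$

exists. All three conclusions follow from $\ell=0$. Suppose that $\ell>0$.

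**A virial bound.** Write $[\,\cdot\,]_T$ for the average over $[T,2T]$, and put $I_T=[\langle X_\perp,g_\perp\rangle]_T$. Average the identity

$$\frac d{dt}\langle X_\perp,P_\perp\rangle=|P_\perp|^2-\kappa\langle X_\perp,g_\perp\rangle+\langle W-k_dg,P_\perp\rangle.$$

Because $X_\perp=o(t)$, this gives $[|P_\perp|^2]_T=\kappa I_T+o(1)$.

By (6) and $X=O(t)$, we have $[\langle X_\parallel,g_\parallel\rangle]_T\to0$. For every fixed $y$, convexity then gives

$$[f(X)]_T-f(y)\le[\langle X-y,g\rangle]_T=I_T+o(1).$$

Letting $f(y)\downarrow f^\star$, we obtain $\liminf I_T\ge2\ell/3$. Put $w(T)=1+\max_{t\le T}|X_\perp(t)|$. For all large $T$,

$$w(2T)\int_T^{2T}|g_\perp|\,dt\ge \frac{\ell T}2. \tag{7}$$

The integral is $o(\sqrt T)$ because $g\in L^2$. Hence

$$w(T)/\sqrt T\to\infty. \tag{8}$$

**Condition 1.** The trajectory stays in a sublevel set and satisfies $X=O(t)$. Thus $w(T)=O(\sqrt T)$, which contradicts (8).

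**Condition 2.** Codimension zero is covered by condition 1, so regard $X_\perp$ and $g_\perp$ as scalars. The integral $\int_T^{2T}g_\perp$ is bounded, while $T/w(2T)\to\infty$. By (7), the positive and negative parts of $g_\perp$ therefore satisfy

$$\int_T^{2T}(g_\perp)_\pm\,dt\ge\frac{\ell T}{6w(2T)}\quad\text{for large }T. \tag{9}$$

Convexity gives $\langle g(s),X(t)-X(s)\rangle\le E(0)$ for all $s,t$. Since $\dot X$ is bounded,

$$g_\perp(s)\big(X_\perp(t)-X_\perp(s)\big)\le E(0)+C|g_\parallel(s)|\,|t-s|.$$

Fix $\Lambda>2$ and let $t\le\Lambda T$. Integrate over those $s\in[T,2T]$ for which $\pm g_\perp(s)>0$. By (6), for $T\ge T_0(\Lambda)$,

$$\big(\pm X_\perp(t)-w(2T)\big)\int_T^{2T}(g_\perp)_\pm\,ds\le(E(0)+1)T.$$

With (9), this yields $w(\Lambda T)\le C_0w(2T)$, where $C_0>1$ does not depend on $\Lambda$. Taking $\Lambda=2C_0^3$ and iterating gives $w(T)=O(T^{1/3})$, which contradicts (8).

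If $n\le2$, then either condition 2 holds, or $K=\{0\}$ and the sublevel sets are bounded. ∎

**Regression losses.** Suppose that $f\in\mathcal F_L$ is a finite sum of terms of two kinds: convex functions of one linear form that are bounded below, and terms $\log(1+\sum_r e^{\langle b_r,y\rangle})$. On a sublevel set of $f$, each term is bounded above. The sublevel set therefore lies in a polyhedron along whose recession cone every term is nonincreasing. A polyhedron is the sum of a polytope and its recession cone, so $f$ has width exponent $0$.

### C. Proof of Theorem 3

It suffices to treat $n=7$, since $f$ can be taken independent of any further coordinates. We write points as $(x,z)\in\mathbb C^3\times\mathbb R$, and $x^{(j)}$ denotes the complex coordinate with index $j\bmod3$. For the flow, set $h=0$.

We first prescribe a trajectory and the gradient needed along it (C.1–C.3). We then construct a convex function with that gradient (C.4–C.6).

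#### C.1 Scales

Choose $\beta$ with $1/2<\beta<\min\{\alpha,2/3\}$, and an integer $b$ with $b(2/\beta-3)>3$. Define

$$D_j=(j!)^b,\quad T_j=D_j^{1/\beta},\quad N_j=\frac{T_j}{D_j},\quad M_j=\frac{D_{j+1}}{D_j}=(j+1)^b,\quad\varepsilon_j=j^{-3}.$$

The $j$-th circular motion, called mode $j$, will have frequency $1/D_j$ and radius of order $D_j$. It lies in the plane of $x^{(j)}$ and lasts from about $T_{j-1}$ to $2T_j$.

Both $M_j$ and $\log T_j$ are $N_j^{o(1)}$, and $\varepsilon_j\log^2T_j\to0$. With $\delta=(2\beta-1)/(1-\beta)\in(0,1)$, we have

$$\frac{T_j}{D_j^2}=\frac{N_j^2}{T_j}=N_j^{-\delta},\qquad\sum_jN_j^{-\delta}<\infty. \tag{10}$$

We also have

$$\min_{1\le l\le j-3}\ \varepsilon_l\,\frac{T_{j-1}}{T_l}\,\frac{D_l}{D_j}\longrightarrow\infty. \tag{11}$$

Indeed, the minimum occurs at $l=j-3$ and has order $j^{2b/\beta-3b-3}$. We use only the modes $j\ge j_0$, where $j_0$ is sufficiently large.

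#### C.2 The clock

Fix a smooth convex function $\chi$ that equals $0$ on $(-\infty,-1]$ and equals the identity on $[1,\infty)$. Put $L_0=L/(1+6\max\chi'')$.

Choose a smooth convex $\Psi$ on $\mathbb R$ with $\Psi'<0$ and $\Psi''\le L_0/2$, affine for $z\le0$ and equal to $1/\log z$ for large $z$. For large $z$,

$$\Psi''(z)\ge(z\log z)^{-2}. \tag{12}$$

Let $z(t)$ be the one-dimensional PIDAO trajectory for $\Psi$, from rest at $0$. Its gradient is negative, so $P$ is increasing and $\dot z\ge P+W(0)e^{-at}$. Hence $z\ge ct$ eventually, and $g=O(1/(t\log^2t))$ is integrable. It follows from (3) that $W=O(1/t)$ and

$$\dot z\to v>0,\qquad\ddot z=O(1/t). \tag{13}$$

For the algorithm, the same argument applied to (4) shows that the first differences tend to $hv>0$ and the second differences are $O(1/k)$. Gluing the secant lines with a partition of unity gives a smooth interpolant $z(t)$ that satisfies (13).

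In both cases $z(t)$ has a smooth inverse $\mathsf t(z)$ for large arguments, with $\mathsf t'\to1/v$ and $\mathsf t''=O(1/z)$.

#### C.3 The transverse motion

For the flow, let $S=1$ and $\Delta=d/dt$. For the algorithm, let $S\xi(t)=\xi(t+h)$ and $\Delta=(S-1)/h$. Eliminating $P$ and $W$ gives

$$\mathsf qX=-\mathsf pg,\qquad \mathsf q=\Delta^2(\Delta+aS),\qquad\mathsf p=k_d\Delta^2+k_pS\Delta+k_iS^2.$$

Suppose that $\xi$ is smooth and vanishes for $t\le6h+1$. Then $\mathsf p\xi$ is the response of the method, from zero initial data, to the gradient signal $-\mathsf q\xi$. This holds because both solve the same third-order equation with zero initial values.

Write $\mathsf p(\mu)$ and $\mathsf q(\mu)$ for the multipliers of these operators on $e^{\mu t}$. They are entire functions with real Taylor coefficients, with $\mathsf p(0)=k_i$ and $\mathsf q(\mu)=a\mu^2+O(\mu^3)$. Near zero we can therefore write $\mathsf q/\mathsf p=\phi^2/\kappa$, where $\phi(\mu)=\mu+O(\mu^2)$. Solving $\operatorname{Re}\phi=0$ by the implicit function theorem gives real numbers $\nu_j,\lambda_j$ such that

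$$\mathsf q(\mu_j)+\lambda_j\mathsf p(\mu_j)=0,\qquad\mu_j=-\nu_j+\frac{\mathrm i}{D_j},\qquad\nu_j=O(D_j^{-2}),\qquad\lambda_jD_j^2\to\frac1\kappa.$$

**Amplitudes.** Let $d(s)=(s-1)(2-s)$. Put $\varphi(s)=e^{-1/d(s)}$ for $1<s<2$, and $\varphi=0$ elsewhere. Define $A_j\ge0$ by

$$A_j(t)^2=\begin{cases}\displaystyle \frac{c_{j-1}}{T_{j-1}}\int_0^t e^{2\nu_jt'}\varphi(t'/T_{j-1})\,dt',&t\le T_j,\\[3mm]\displaystyle \frac{c_j}{T_j}\int_t^\infty e^{2\nu_jt'}\varphi(t'/T_j)\,dt',&t\ge T_j.\end{cases}$$

Here $c_{j_0-1}=1$, and continuity at $T_j$ determines $c_j$. By (10), $c_j/c_{j-1}=1+O(N_j^{-\delta})$. Thus $c_j\in[1/2,2]$ and $c_j\to c_\infty>0$. By construction, on $[T_j,2T_j]$,

$$e^{-2\nu_jt}(A_j^2)'+e^{-2\nu_{j+1}t}(A_{j+1}^2)'=0. \tag{14}$$

On this interval put $s=t/T_j$, and let $l\in\{j,j+1\}$. We have $|\varphi^{(r)}|\le C_rd^{-2r}\varphi$. Also, $\varphi$ changes by a bounded factor over a distance $cd^2$ on either side of $s$. These facts and the chain rule for the square root give

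$$A_l^2\ge c\,d^2\varphi,\qquad|\partial_s^rA_l|\le C_r\,d^{2-2r}\frac{\varphi}{A_l}\le C_r'\,d^{1-2r}\sqrt\varphi\quad(r\ge1). \tag{15}$$

In particular, each $A_j$ is smooth.

**Positions and forces.** Set

$$\xi_j=\frac{D_je^{\mu_jt}A_j}{\mathsf p(\mu_j)},\qquad x_j=\mathsf p\xi_j,\qquad g_j=-\mathsf q\xi_j.$$

These functions are supported in $[T_{j-1}-3h,2T_j]$. Place $x_j$ and $g_j$ in coordinate $j\bmod 3$, and sum over $j\ge j_0$. This defines the transverse trajectory $x(t)$ and the required gradient $g_x(t)$. Modes that share a plane have disjoint supports.

Introduce the scaled position and the scaled non-harmonic force

$$w_j=x_j/D_j,\qquad F_j=D_j(g_j-\lambda_jx_j).$$

The force $F_j$ vanishes outside the windows $\mathcal I_{j-1}$ and $\mathcal I_j$, where $\mathcal I_j=[T_j-3h,2T_j]$.

At $\mu_j$, the first two derivatives of $\mathsf q+\lambda_j\mathsf p$ are $2a\mathrm i/D_j+O(D_j^{-2})$ and $2a+O(D_j^{-1})$. Leibniz's rule for the flow, or Taylor's formula for the algorithm, gives

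$$w_j=e^{\mu_jt}(A_j+R_j),\qquad F_j=-\kappa^{-1}e^{\mu_jt}\big(2\mathrm iD_jA_j'+D_j^2A_j''+\widetilde R_j\big). \tag{16}$$

Here $R_j$ is a linear combination of $A_j'$ and $A_j''$, and $\widetilde R_j$ is a linear combination of $A_j'$, $D_jA_j''$ and $D_j^2A_j'''$. The coefficients are constant in $t$ and bounded in $j$. For the algorithm, these terms may be replaced by fixed weighted averages over $[t,t+3h]$. Since $\int\varphi\le e^{-4}$, we have $|w_j|\le1$.

#### C.4 The transfer potential

**Lemma.** For every $j\ge j_0$ there is a smooth function $\Gamma_j(u_j,u_{j+1},t)$ on $\mathbb C^2\times\mathbb R$ with the following properties.

1. For $t\in\mathcal I_j$, at the point $(w_j(t),w_{j+1}(t),t)$, we have $\nabla_{u_l}\Gamma_j=F_l(t)$ for $l=j,j+1$, and $\partial_t\Gamma_j=0$.
2. It vanishes before $\mathcal I_j$ and is constant after $\mathcal I_j$. It depends only on $t$ outside the region $|u_j|,|u_{j+1}|<3$.
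3. Its derivatives of orders $0$, $1$ and $2$ in the variables $(u_j,u_{j+1},t/T_j)$ are bounded by $N_j^{-\delta+o(1)}$.

*Proof.* Write $T,N,M$ for $T_j,N_j,M_j$, put $s=t/T$, and restrict $F_j,F_{j+1}$ to $\mathcal I_j$. Within $\mathcal I_j$, call $\{d\ge(\log N)^{-2}\}$ the *core* and $\{d\le2(\log N)^{-2}\}$ the *margin*.

We write $y\prec B$ if $|\partial_s^ry|\le N^{o(1)}B$ for each fixed $r\ge0$, uniformly on the core. Choose a cutoff $\sigma(s)\prec1$ that is supported in the core and equals $1$ off the margin.

On the margin, (15) and (16) show that $F_l$ and each of its derivatives are smaller than any negative power of $N$.

*Step 1: the torques balance.* On the core, $\varphi$ and $A_l$ change by bounded factors under time shifts of at most $3h$. By (15),

$$\varphi\le N^{o(1)}A_l^2,\qquad A_l^{\pm1}\prec A_l^{\pm1},\qquad A_l'\prec\frac{\varphi}{TA_l}. \tag{17}$$

Thus $w_l=e^{\mu_lt}A_l(1+\tau_l)$ with $\tau_l\prec1/T$.

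Put $m_l=\overline{w_l}F_l$. The rapidly rotating phases cancel in this product. Since $D_l^2A_lA_l''$ is real, (16) and (17) give

$$m_l\prec\frac\varphi N,\qquad\operatorname{Im}m_l+\kappa^{-1}D_le^{-2\nu_lt}(A_l^2)'\prec\frac\varphi T.$$

Because $D_{j+1}=MD_j$, identity (14) cancels the leading terms in the combination

$$\Theta:=\operatorname{Im}m_{j+1}+M\operatorname{Im}m_j\prec\frac\varphi T. \tag{18}$$

*Step 2: a slowly varying potential supplies almost all the force.* The frequencies are in exact $M:1$ resonance, so

$$\vartheta:=\arg w_j-M\arg w_{j+1}=\arg(1+\tau_j)-M\arg(1+\tau_{j+1})\prec1.$$

Let $\eta$ be a smooth cutoff supported in $(1/2,3/2)$ and equal to $1$ near $1$. With $\rho_l=|u_l|/|w_l(t)|$, define

$$U=\sigma\,\eta(\rho_j)\eta(\rho_{j+1})\Big[\sum_l(\operatorname{Re}m_l)(\rho_l-1)+(\operatorname{Im}m_j)\sin\big(\arg u_j-M\arg u_{j+1}-\vartheta\big)\Big].$$

This is a smooth function, because $M$ is an integer and the cutoffs exclude $u_l=0$.

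The coefficients in the bracket are $\prec\varphi/N$. Each $s$-derivative of $U$ costs a factor $N^{o(1)}$, and each $u_l$-derivative costs $N^{o(1)}/A_l$. By (17), all derivatives of $U$ of order at most two are bounded by $N^{-1+o(1)}$.

For a real function on $\mathbb C$, we have $\bar u\,\nabla=|u|\,\partial_{|u|}+\mathrm i\,\partial_{\arg u}$. On the trajectory, therefore, $U=0$ and

$$\overline{w_j}\,\nabla_{u_j}U=\sigma m_j,\qquad\overline{w_{j+1}}\,\nabla_{u_{j+1}}U=\sigma(m_{j+1}-\mathrm i\Theta).$$

*Step 3: the remaining force.* The forces not yet supplied are

$$\widetilde F_j=(1-\sigma)F_j,\qquad\widetilde F_{j+1}=(1-\sigma)F_{j+1}+\frac{\mathrm i\sigma\Theta}{\overline{w_{j+1}}}.$$

By (17), (18) and the margin estimate, $|\partial_s^r\widetilde F_l|\le N^{r+o(1)}/T$. Also $|\partial_s^rw_l|\le N^{r+o(1)}$.

Let $\zeta$ be a smooth cutoff equal to $1$ on $|u|\le2$ and supported in $|u|<3$. Put

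$$V=\zeta(u_j)\zeta(u_{j+1})\sum_l\operatorname{Re}\Big(\overline{\widetilde F_l(t)}\,\big(u_l-w_l(t)\big)\Big).$$

By (10), its derivatives of order at most two are bounded by $N^{2+o(1)}/T=N^{-\delta+o(1)}$. On the trajectory, $U+V=0$ and $\nabla_{u_l}(U+V)=F_l$.

*Step 4: removing the force on the clock.* Differentiating $U+V=0$ along the trajectory gives $\partial_t(U+V)=-\sum_l\operatorname{Re}(\overline{F_l}\dot w_l)$ there. Let $\psi(t)$ vanish before $\mathcal I_j$ and satisfy $\dot\psi=\sum_l\operatorname{Re}(\overline{F_l}\dot w_l)$.

On the core, $\overline{F_l}\dot w_l=\overline{m_l}\,\dot w_l/w_l$ and $T\dot w_l/w_l-\mathrm iT/D_l\prec1$. Hence

$$\partial_s\psi-\frac{T}{D_{j+1}}\,\Theta\prec\frac1N.$$

Since $D_{j+1}\ge N$, (18) gives $\partial_s\psi\prec1/N$. On the margin, the derivatives of $\psi$ are negligible. The function $\Gamma_j=U+V+\psi$ has all three properties. ∎

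**Starting the first mode.** In the window $\mathcal I_{j_0-1}$, only mode $j_0$ is present. Define $\Gamma_{j_0-1}=V+\psi$ by Steps 3 and 4, with the single variable $u_{j_0}$ and $\widetilde F_{j_0}=F_{j_0}$. Properties 1 and 2 hold for that variable.

By (15) and (16), $|F_{j_0}|\le N_{j_0-1}^{-1+o(1)}$ on this window. The Hessian of $\Gamma_{j_0-1}$ in $u_{j_0}$ therefore obeys the same bound. Its other derivatives of order at most two are bounded by a constant depending on $j_0$.

#### C.5 Confining potentials that recede

Let $H:\mathbb C\to[0,\infty)$ be smooth, radial and convex, with bounded first and second derivatives and with $H(u)=|u|^2/2$ for $|u|\le3$. Then $|u|-1/2\le H(u)\le C|u|$.

Put $\Lambda_j=D_j^2(\lambda_j-\lambda_{j+3})$, which tends to $1/\kappa$, and define

$$G_j(x,z)=\varepsilon_j\,\chi\Big(\frac{\Lambda_j}{\varepsilon_j}H\Big(\frac{x^{(j)}}{D_j}\Big)+2-\frac z{3vT_j}\Big),\qquad\Phi_0=\sum_{j\ge j_0}\big[G_j(x,z)-G_j(0,z)\big].$$

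Each $G_j$ is jointly convex, and each summand of $\Phi_0$ is nonnegative. For $z\le3vT_j$, the $j$-th summand equals $\Lambda_jH(x^{(j)}/D_j)$. On any compact set, the tail of the series is thus a convergent sum of quadratic forms, so $\Phi_0$ is smooth. Its Hessian is bounded by $C\sum_{j\ge j_0}(\varepsilon_jD_j^2)^{-1}$.

Consider the region

$$\mathcal B_j=\{|x^{(j)}|\le3D_j,\ \ vT_{j-1}/2\le z\le3vT_j\},$$

and the summands whose index $l$ satisfies $l\equiv j\pmod 3$. For $l\le j-3$, the argument of $\chi$ on $\mathcal B_j$ is at most

$$\frac{CD_j}{\varepsilon_lD_l}+2-\frac{T_{j-1}}{6T_l}.$$

This is below $-1$ by (11), so those summands vanish. The summands with $l\ge j$ telescope. Therefore

$$\sum_{l\equiv j\ (\mathrm{mod}\ 3)}\big[G_l(x,z)-G_l(0,z)\big]=\tfrac12\lambda_j|x^{(j)}|^2\quad\text{on }\mathcal B_j. \tag{19}$$

#### C.6 Assembly

For $0<\theta\le1$, define

$$\Phi(x,z)=\Phi_0(x,z)+\sum_{j\ge j_0-1}\Gamma_j\Big(\frac{x^{(j)}}{D_j},\frac{x^{(j+1)}}{D_{j+1}},\mathsf t(z)\Big),\qquad f_0(x,z)=\theta^2\Phi(x/\theta,z)+\Psi(z).$$

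Each transfer term is taken to be zero below its window $z(\mathcal I_j)$. Their sum is locally finite, and it is bounded by the Lemma and (10). Thus $f_0$ is smooth and bounded below.

**Convexity.** It suffices to consider $\theta^2\Phi(x,z)+\Psi(z)$. There are three cases.

*Outside the windows.* The transfer terms are locally constant, and $\sum_jG_j$ is convex. The function $\partial_z^2G_j(0,z)$ is $O(\varepsilon_j/T_j^2)$ and is supported in $[3vT_j,9vT_j]$. These intervals are disjoint. By (12) and $\varepsilon_j\log^2T_j\to0$, the function $\Psi-\theta^2\sum_jG_j(0,\cdot)$ is convex.

*In a window $z(\mathcal I_j)$ with $j\ge j_0$.* All the functions $G_l(0,\cdot)$ are affine here, so every summand of $\Phi_0$ has a nonnegative Hessian. Use the variables $u_l=x^{(l)}/D_l$ for $l=j,j+1$, and $z/T_j$.

- Where $|u_j|,|u_{j+1}|\le3$, Eq. (19) supplies curvature at least $1/(2\kappa)$ in $(u_j,u_{j+1})$.
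- Everywhere in the window, $\Psi$ supplies curvature at least $c/\log^2T_j$ in $z/T_j$.
- By the Lemma and the bounds on $\mathsf t',\mathsf t''$, the transfer term has Hessian of norm at most $N_j^{-\delta+o(1)}$. Outside the first region, it depends only on $z$.

Since $\log T_j=N_j^{o(1)}$, the Hessian of $\Phi+\Psi$ is nonnegative when $j_0$ is large. The same then holds for $\theta^2\Phi+\Psi$.

*In the first window.* Now fix $j_0$. Where $|u_{j_0}|\le3$, Eq. (19) dominates the $u_{j_0}$-Hessian of $\Gamma_{j_0-1}$. The Hessian form is thus at least

$$\theta^2\big(c|du_{j_0}|^2-C|du_{j_0}||dz|-C|dz|^2\big)+\Psi''|dz|^2.$$

Elsewhere in this window it is at least $(\Psi''-C\theta^2)|dz|^2$. Both forms are nonnegative for small $\theta$.

Hence $f_0$ is convex. The same derivative bounds give $\|\nabla^2f_0\|\le L_0$, once $j_0$ is large and then $\theta$ is small.

**The trajectory.** Put $X(t)=(\theta x(t),z(t))$. While mode $j$ is present, $(x(t),z(t))$ lies in the interior of $\mathcal B_j$. If a plane carries no mode, its coordinate is zero, and its summands in $\Phi_0$ have zero value and zero gradient. By (19) and the Lemma,

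$$\nabla f_0(X(t))=\big(\theta g_x(t),\Psi'(z(t))\big).$$

By C.2, C.3 and uniqueness, $X$ is the PIDAO trajectory for $f_0$ from rest at the origin. The gradient along it never vanishes, because $\Psi'<0$. It tends to zero, because $g_j=\lambda_jx_j+F_j/D_j=O(1/D_j)$.

**The loss.** The values $f_0(0,z(t))$ converge, since the sizes of the transfer terms are summable. The definition of the amplitudes gives $\sum_j|w_j(t)|^2\to c_\infty\int\varphi$. Therefore

$$f_0(X(t))-f_0(0,z(t))=\frac{\theta^2}2\sum_j\lambda_jD_j^2|w_j(t)|^2+o(1)\longrightarrow\frac{\theta^2c_\infty}{2\kappa}\int\varphi>0.$$

So $f_0(X(t))$ converges to a limit above $\inf f_0$. No point of the trajectory is a minimizer. Hence there is $\epsilon>0$ with $\inf_tf_0(X(t))>\inf f_0+3\epsilon$.

**Attaining the minimum.** Define

$$f=\epsilon\,\chi\Big(\frac{f_0-\inf f_0-2\epsilon}{\epsilon}\Big).$$

This function is smooth, convex and nonnegative, and it vanishes on the nonempty set $\{f_0\le\inf f_0+\epsilon\}$. Near the trajectory it differs from $f_0$ by a constant. The trajectory is therefore unchanged, and $f(X(t))>\epsilon$ for all $t$.

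Where $\chi''\ne0$, we have $|\nabla f_0|^2\le2L_0(f_0-\inf f_0)\le6L_0\epsilon$. Thus

$$\|\nabla^2f\|\le L_0(1+6\max\chi'')=L.$$

**The width exponent.** By (13) and $x(t)=o(t)$, we have $X(t)/t\to(0,v)$. Since the loss is bounded along $X$, the $z$-axis lies in $\operatorname{span}K$. It therefore suffices to bound $|x|$ on each sublevel set of $f$.

On such a set, $\Phi_0(x/\theta,z)$ is bounded. Let $j\ge j_0$ be the least index with $z\le3vT_j$. The summands $l=j,j+1,j+2$ equal $\Lambda_lH(x^{(l)}/(\theta D_l))$ and involve all three planes. Hence $|x|\le CD_{j+2}$.

If $j=j_0$, this bound is a constant. Otherwise $z>3vT_{j-1}$, and $D_{j+2}=T_{j-1}^{\beta+o(1)}$. Since $\beta<\alpha$, in both cases

$$|x|\le C(1+|z|)^\alpha.$$

Thus $f$ has width exponent $\alpha$. ∎
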